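# Distribution-Free Approximation Rates for Hierarchical Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hierarchical radial basis function (HRBF) network stacks Gaussian grids, halving the scale at each layer and taking local weighted means of the residual as weights. Its original convergence theorem concerns analytic functions and an idealized model, in which every layer is a continuous convolution. Here the discrete network, with untruncated Gaussian means, is analyzed in $L^2(\mu)$, where the data distribution $\mu$ is arbitrary. With complete grids, it converges for every distribution and every square-integrable target if and only if the Gaussians of one layer sum to less than two. Under an explicit overlap condition, direct and inverse error estimates hold with constants independent of $\mu$. For the customary overlap and at most three variables, they characterize the functions approximated with any order $\alpha\le0.97$, while no order above one holds uniformly in $\mu$. Under the same overlap condition, an energy threshold yields sparse networks whose error on noisy data sites is of the classical minimax order, up to a logarithm, in the same range of smoothness.**

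***Index Terms*—Direct and inverse estimates, maximal correlation, multiscale approximation, radial basis function (RBF) networks, scattered data.**

## I. Introduction

Measured data have holes, boundaries and clusters, and they may lie on sets of low dimension. HRBF networks [1], [2] reconstruct a function from such data from coarse to fine, without solving linear systems. Ferrari, Maggioni, and Borghese [1, Th. 3 and Appendix] proved convergence when every layer is replaced by an exact Gaussian convolution. Their hierarchical result assumes a compactly supported target whose derivatives of all orders share one bound. Such a function is analytic, hence zero, and only entire functions remain if the condition on the support is dropped. The grid, the position of the data and the insertion threshold are outside that proof.

Later work on related schemes relies on regular data. Hubbert and Levesley obtained rates for multilevel Gaussian convolution of periodic functions [3]. Their bound for equispaced univariate samples contains a small term that grows with the number of layers [4]. Franz and Wendland treated quasi-interpolation on regular grids [5]. For scattered data, Sharon, Cohen, and Wendland [6] require quasi-uniform sites and a sufficiently small ratio between consecutive scales. Conditions of this kind also underlie multilevel interpolation [7] and Kempf's recent analysis of its thresholded version [8]. Leeb [9] proved convergence of Laplacian pyramids on any finite set, with bounds depending on the smallest distance between two sites. A distribution-free theory exists for piecewise constants [10], but it rests on nested spaces, which Gaussian grids do not generate [1, Th. 2].

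We obtain such a theory for the discrete HRBF network, with the scale halved at each layer. The main result, Theorem 2, bounds the error by the local oscillation of the target, and conversely, with no assumption on the geometry or the density of the data.

Section II defines the network. Convergence and rates are treated in Section III, and noisy data in Section IV. Section V discusses the hypotheses and Section VI concludes. The direct estimate is proved in the Appendix.

## II. The HRBF Network

### A. A Single Layer

Let $\gamma>0$ be the ratio between the scale of the Gaussians and the grid spacing; the value used in [1] is $\gamma=1.465$. Taking the first spacing as the unit of length, the units of layer $j\ge0$ are

$$g_{j,k}(x)=G(2^jx-k),\qquad G(x)=(\pi\gamma^2)^{-D/2}e^{-|x|^2/\gamma^2},\qquad k\in\mathbb Z^D.$$

By Poisson summation,

$$\Theta(x):=\sum_kG(x-k)=\prod_{i=1}^D\vartheta(x_i),\qquad \vartheta(t)=1+2\sum_{n\ge1}e^{-\pi^2\gamma^2n^2}\cos2\pi nt. \tag{1}$$

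Put $\Theta_j(x)=\Theta(2^jx)$ and $\Lambda=\Theta(0)=\max\Theta$. Since $\Lambda$ decreases when $\gamma$ increases,

$$\sum_kG(x-k)\,e^{a|x-k|^2/\gamma^2}\le(1-a)^{-D/2}\Lambda,\qquad 0\le a<1. \tag{2}$$

The data are distributed according to a nonzero Borel measure $\mu$ on $\mathbb R^D$. Throughout, we require only that Gaussians be $\mu$-integrable. This allows every probability measure, including the uniform measure on any finite set, and Lebesgue measure. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $m_{j,k}=\int g_{j,k}\,d\mu$, and let $\ell_j$ be the space of sequences with $\|c\|_j^2=\sum_km_{j,k}c_k^2<\infty$. The output operator $S_j:\ell_j\to L^2(\mu)$ and its adjoint are

$$S_jc=\sum_kc_kg_{j,k},\qquad (S_j^*f)_k=\frac1{m_{j,k}}\int fg_{j,k}\,d\mu. \tag{3}$$

Thus $S_j^*$ is the weighted mean of [1, eq. (6)], taken over the whole Gaussian (truncation is discussed in Section V-A). By the Cauchy–Schwarz inequality, both operators have norm at most $\Lambda^{1/2}$.

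Smoothness is measured by the *oscillation* $\omega_j$:

$$\Delta_j(f,c)^2=\int\sum_k|f(x)-c_k|^2g_{j,k}(x)\,d\mu(x),\qquad \omega_j(f)=\min_c\Delta_j(f,c).$$

The minimum over all sequences is attained at $c=S_j^*f$. Hence $\omega_j$ is a seminorm, and $\omega_j(f)\le\Lambda^{1/2}\|f\|$.

### B. The Hierarchy

Given a target $s\in L^2(\mu)$, the weights and the residuals are

$$r_{-1}=s,\qquad w_j=S_j^*r_{j-1},\qquad r_j=r_{j-1}-S_j(1_{\mathcal A_j}w_j), \tag{4}$$

where $\mathcal A_j\subset\mathbb Z^D$ indexes the inserted units. The rule of [1, eq. (10)] inserts a unit when

$$\int_{F_{j,k}}|r_{j-1}|\,d\mu>\epsilon\,\mu(F_{j,k}). \tag{5}$$

Here $F_{j,k}$ is the closed ball with center $2^{-j}k$ and radius $2^{-j}R$, and $R=2$ in [1].

The network is called *full* if $\mathcal A_j=\mathbb Z^D$ for all $j$. In that case $r_J=E_{0,J}s$, where

$$E_{m,n}=(I-Q_n)\cdots(I-Q_m),\qquad Q_j=S_jS_j^*,$$

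and an empty product is $I$. If $\Lambda\le2$, each factor has norm at most one.

## III. Approximation Properties

### A. Smoothness of a Layer

The output of a layer oscillates little at finer scales, whatever $\mu$ is. We prove this for modulated Gaussians, as the Appendix requires.

*Lemma 1:* Let $c\in\ell_j$ and $F=\sum_kc_k\chi_kg_{j,k}$, where $|\chi_k|\le A$ and $|\chi_k(x)-\chi_k(y)|\le B2^j|x-y|$. Then, with $X=\|c\|_j$,

$$\|F\|\le\Lambda^{1/2}AX,\qquad \omega_i(F)\le1.7\Lambda\sqrt D\,(2A+\gamma B)\,2^{j-i}X\quad(i\ge j). \tag{6}$$

If $\sum_k\chi_kg_{j,k}\equiv0$, then (6) also holds with $X=\Delta_j(f,c)$, for any $f\in L^2(\mu)$.

*Proof:* Write $g_k=g_{j,k}$ and $v=2|2^j(y-x)|^2/\gamma^2$. The Fourier coefficients of $\Theta$ are positive, so for every unit vector $u$,

$$|\partial_u^2\Theta|\le-\partial_u^2\Theta(0)=\sum_k\Big(\frac2{\gamma^2}-\frac{4(k\cdot u)^2}{\gamma^4}\Big)G(k)\le\frac{2\Lambda}{\gamma^2}.$$

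Since $g_k(y)^2/g_k(x)=e^vg_k(2y-x)$, it follows that

$$\begin{aligned}\sum_k\frac{(g_k(y)-g_k(x))^2}{g_k(x)}&=e^v\Theta_j(2y-x)-2\Theta_j(y)+\Theta_j(x)\\&\le\Lambda(e^v-1)+\Lambda v\le2\Lambda(e^v-1).\end{aligned}$$

Let $W(x)=\sum_kc_k^2g_k(x)$, whose integral is $X^2$. As $W$ is finite somewhere, Cauchy–Schwarz shows that the series for $F$ converges absolutely everywhere. Splitting the increment of $\chi_kg_k$ as $\chi_k(y)(g_k(y)-g_k(x))+(\chi_k(y)-\chi_k(x))g_k(x)$, it also gives

$$|F(x)|^2\le\Lambda A^2W(x),\qquad |F(y)-F(x)|^2\le\tfrac\Lambda2(2A+\gamma B)^2(e^v-1)W(x). \tag{7}$$

The first bound in (6) follows. Put $t=2^{j-i}$. If $4Dt^2\ge1$, the second follows from $\omega_i(F)\le\Lambda AX$. Otherwise take $y=2^{-i}l$ and $z=l-2^ix$. By convexity, $e^v-1\le4Dt^2e^{|z|^2/(2D\gamma^2)}$, so (2) gives

$$\sum_l(e^v-1)g_{i,l}(x)\le4\sqrt2\,\Lambda Dt^2.$$

Use the values $F(2^{-i}l)$ as competitors in the definition of $\omega_i(F)$. Then (7) yields (6), because $(2\sqrt2)^{1/2}<1.7$.

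If $\sum_k\chi_kg_k\equiv0$, then for each fixed $x$ we may replace $c_k$ by $c_k-f(x)$ in both $F(x)$ and $F(y)$. The integral of $W$ becomes $\Delta_j(f,c)^2$. ■

### B. Convergence for Every Distribution

A single layer does not reproduce constants, however fine its grid, since $\Theta\not\equiv1$. This is the saturation error of Maz'ya and Schmidt [11]. The hierarchy removes it. The proof combines Lemma 1 with the energy argument of subspace correction methods [12].

*Theorem 1:* Let $\Lambda<2$, $\epsilon\ge0$ and $R\ge\sqrt D/2$, and let $\mathcal A_j$ contain all the indices satisfying (5). Then, for every $\mu$ and every $s\in L^2(\mu)$,

$$\big\|(|r_j|-\epsilon)_+\big\|\to0.$$

In particular, $\|r_j\|\to0$ for the full network. If $\Lambda\ge2$, the full network fails to converge for some $\mu$ and $s$.

*Proof:* Put $v_j=1_{\mathcal A_j}w_j$. By (4),

$$\|r_j\|^2=\|r_{j-1}\|^2-2\|v_j\|_j^2+\|S_jv_j\|^2\le\|r_{j-1}\|^2-(2-\Lambda)\|v_j\|_j^2,$$

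so $\|v_j\|_j\to0$.

Let $f$ be continuous with compact support. By (2), $\sum_k|f(x)-f(2^{-j}k)|^2g_{j,k}(x)$ tends to zero and is dominated by $C\exp(-\operatorname{dist}(x,\operatorname{supp}f)^2/(2\gamma^2))$. Hence $\omega_j(f)\to0$, and $\omega_j(s)\to0$ by density. Lemma 1 with $\chi_k=1$ now gives

$$\omega_j(r_{j-1})\le\omega_j(s)+3.4\Lambda\sqrt D\sum_{i<j}2^{i-j}\|v_i\|_i\to0.$$

Write $r=r_{j-1}$ and consider a ball $F=F_{j,k}$ of positive measure. If $k\notin\mathcal A_j$, the mean $\bar r$ of $r$ over $F$ satisfies $|\bar r|\le\epsilon$, so

$$\int_F(|r|-\epsilon)_+^2\,d\mu\le\int_F|r-\bar r|^2d\mu\le\int_F|r-w_{j,k}|^2d\mu.$$

If $k\in\mathcal A_j$, the left side is at most $2\int_F|r-w_{j,k}|^2d\mu+2w_{j,k}^2\mu(F)$. The balls cover $\mathbb R^D$, and $g_{j,k}\ge c_0>0$ on $F_{j,k}$, with $c_0$ independent of $j,k$. Summing over $k$,

$$c_0\big\|(|r_{j-1}|-\epsilon)_+\big\|^2\le2\omega_j(r_{j-1})^2+2\|v_j\|_j^2\to0.$$

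Finally, if $\mu$ is the unit mass at the origin, the full network has $r_j(0)=(1-\Lambda)^{j+1}s(0)$. ■

For $\gamma=1.465$ we have $\vartheta(0)<1+1.3\cdot10^{-9}$, so $\Lambda<2$ whenever $D\le5\cdot10^8$. On a finite data set the conclusion reads $\limsup_j\max|r_j|\le\epsilon$, a precise form of the uniform residual error sought in [1].

### C. Direct and Inverse Estimates

From now on we assume the overlap condition

$$\gamma\ge1.4,\qquad \eta:=\gamma D^{3/2}e^{-3\pi^2\gamma^2/4}\le10^{-4}. \tag{8}$$

By (1), it implies $\Lambda\le1.0002$. We set

$$\lambda=\tfrac12+10\sqrt\eta,\qquad \alpha_0=\log_2(1/\lambda)\ge1-29\sqrt\eta.$$

For $\gamma=1.465$, condition (8) holds up to $D=66$. If moreover $D\le3$, then $\eta<10^{-6}$, $\lambda<0.51$ and $\alpha_0>0.97$.

*Theorem 2:* Assume (8). For every $\mu$, every $s\in L^2(\mu)$ and every $J\ge0$, the full network satisfies

$$\|r_J\|\le16\Big(\lambda^{J+1}\|s\|+\sum_{j=0}^J\lambda^{J-j}\omega_j(s)\Big), \tag{9}$$

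$$\omega_J(s)\le4\sqrt D\sum_{j=0}^J2^{j-J}\|r_{j-1}\|. \tag{10}$$

Consequently, for $0<\alpha<\alpha_0$, we have $\|r_J\|=O(2^{-\alpha J})$ if and only if $\omega_J(s)=O(2^{-\alpha J})$.

*Proof:* Estimate (9) is proved in the Appendix. For (10), apply $\omega_J$ to $s=r_{J-1}+\sum_{j<J}S_jw_j$, and use Lemma 1 together with $\|w_j\|_j\le\Lambda^{1/2}\|r_{j-1}\|$. The equivalence follows by summing geometric series, since $1/2<\lambda<2^{-\alpha}$. ■

The difficulty in (9) is that a constant factor lost at each layer would reduce or cancel the factor $1/2$ gained by refining the grid. The Appendix uses a norm on the coefficients that a layer does not increase, and that refinement multiplies by almost exactly $1/2$. Small non-nested remainders are then fed back into the estimate.

### D. Sharpness of the Order

For $0<\alpha\le1$, let $\mathcal E_J(\alpha)$ be the supremum of $\|r_J\|$ for the full network. It is taken over all probability measures $\mu$ and all $s$ with $\|s\|\le1$ and $|s(x)-s(y)|\le|x-y|^\alpha$ on $\mathbb R^D$.

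*Theorem 3:* Assume (8). For $0<\alpha<\alpha_0$,

$$c\,2^{-\alpha J}\le\mathcal E_J(\alpha)\le C\,2^{-\alpha J},$$

with $c,C>0$ depending only on $\alpha,\gamma,D$. The lower bound holds for all $0<\alpha\le1$, and for $\alpha=1$ it holds with a fixed linear target.

*Proof:* The competitors $s(2^{-j}k)$ and (2) give $\omega_j(s)\le C2^{-\alpha j}$. The upper bound follows from (9).

For the lower bound, let $s(x)=\frac12\operatorname{sign}(x_1)|x_1|^\alpha$. Let $\mu$ be uniform on the two points $(\pm a,0,\dots,0)$, with $0<a\le2^{-J}$. Then $\|s\|=a^\alpha/2$ and

$$(S_j^*s)_k=\|s\|\tanh(2^{j+1}ak_1/\gamma^2).$$

For $j\le J$, (2) gives $\sum_kk_1^2m_{j,k}\le C$, so $\|Q_js\|\le C_12^ja\|s\|$. The telescoping identity $s-r_J=\sum_{j=0}^JE_{j+1,J}Q_js$ yields

$$\|r_J\|\ge(1-C_12^{J+1}a)\,a^\alpha/2.$$

Choose $a=2^{-J}\min\{1,1/(4C_1)\}$. ■

## IV. Application to Sparse Reconstruction From Noisy Data

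Suppose that $y=s+\xi$ is observed, with $\xi\in L^2(\mu)$. We run (4) on $y$ and replace (5) by an energy threshold: a unit is inserted exactly when $m_{j,k}w_{j,k}^2>\tau^2$, where $\tau>0$. Let $\hat s_J$ be the output of layers $0,\dots,J$, and $n_J$ the number of their units. Put $\varphi_{j,k}=g_{j,k}/\sqrt{m_{j,k}}$.

*Theorem 4:* Assume (8), and let $0<\alpha<\alpha_0$ and $d>0$. Suppose that $\|s\|\le1$ and that, for all $j\ge0$, $\omega_j(s)\le M2^{-\alpha j}$ and at most $M2^{dj}$ dyadic cubes of side $2^{-j}$ have positive measure. If

$$|\langle\xi,\varphi_{j,k}\rangle|\le\tau/8\qquad\text{for all }k\text{ and all }j\le J, \tag{11}$$

then, with $C$ depending only on $\alpha,d,M,\gamma,D$,

$$\|s-\hat s_J\|^2+\tau^2n_J\le C\big(\tau^{4\alpha/(2\alpha+d)}+4^{-\alpha J}\big). \tag{12}$$

*Proof:* Let $s_j=s-r_j$ be the output of the full network on the noiseless target. Put

$$u_j=s_j-\hat s_j,\qquad \Phi_j=\|u_j\|^2+\tau^2n_j/16,\qquad u_{-1}=0,\quad\Phi_{-1}=0.$$

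Fix $j$, and let $c_k,b_k,z_k$ be the inner products of $r_{j-1},u_{j-1},\xi$ with $\varphi_{j,k}$. Unit $k$ is inserted if and only if $|c_k+b_k+z_k|>\tau$. Moreover $u_j=u_{j-1}+\sum_kt_k\varphi_{j,k}$, where $t_k=-(b_k+z_k)$ for an inserted unit and $t_k=c_k$ otherwise. Therefore

$$\Phi_j-\Phi_{j-1}\le\sum_kH_k,\qquad H_k=2b_kt_k+\Lambda t_k^2+\frac{\tau^2}{16}1_{\mathcal A_j}(k).$$

We use $\Lambda\le5/4$ and distinguish two cases.

1. If unit $k$ is inserted, then $H_k\le-\frac34t_k^2+\frac\tau4|t_k|+\frac{\tau^2}{16}\le\frac{\tau^2}{12}$. If also $|c_k|\le\tau/2$, then $|t_k|>\tau/2$ and $H_k\le0$.
2. If it is not inserted, then $H_k=2b_kc_k+\Lambda c_k^2$ and $|b_k+c_k|\le9\tau/8$. Hence $H_k\le-\frac34c_k^2+\frac94\tau|c_k|\le\frac74\tau^2$.

Thus $H_k\le7\tau^2/4$ always, and $H_k\le2|b_kc_k|+\Lambda c_k^2$ when $|c_k|\le\tau/2$. Let $\zeta_j^2=\sum_k\min\{c_k^2,\tau^2/4\}$. Since $\sum_kb_k^2\le\Lambda\Phi_{j-1}$, we get $\Phi_j\le(\Phi_{j-1}^{1/2}+3\zeta_j)^2$, and so

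$$\Phi_J^{1/2}\le3\sum_{j=0}^J\zeta_j. \tag{13}$$

This is an oracle inequality in the manner of Donoho and Johnstone [13].

By (9), $\zeta_j^2\le\Lambda\|r_{j-1}\|^2\le C4^{-\alpha j}$. For a second bound, put $p=d/(2\alpha+d)$, and let $U$ run over the dyadic cubes of side $2^{-j}$. We have $c_k^2\le\sum_U(\sup_Ug_{j,k})\int_Ur_{j-1}^2d\mu$ and $\sum_k(\sup_Ug_{j,k})^{p/2}\le C$. Subadditivity of $t^{p/2}$ and Hölder's inequality give

$$\sum_k|c_k|^p\le C\sum_U\Big(\int_Ur_{j-1}^2d\mu\Big)^{p/2}\le C2^{dj(1-p/2)}2^{-\alpha pj}=C2^{dj/2}.$$

Hence $\zeta_j^2\le C\tau^{2-p}2^{dj/2}$. Use this bound when $2^j\le\tau^{-2/(2\alpha+d)}$ and the first one otherwise. Both sums are geometric, and $\sum_j\zeta_j\le C\tau^{2\alpha/(2\alpha+d)}$. As $s-\hat s_J=r_J+u_J$, (12) follows from (13) and (9). ■

Without noise, accuracy $\varepsilon$ is therefore reached with $O(\varepsilon^{-d/\alpha})$ units. With noise we have the following.

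*Corollary 1:* In the setting of Theorem 4, let $d\ge1$ and let $\mu$ be uniform on $N\ge2$ distinct sites. In place of (11), let the values of $\xi$ be independent centered normal variables of variance $\nu^2>0$. Take $\tau=20\nu\sqrt{\ln N/N}$ and $\log_2N\le J<N$. Then, with probability at least $1-3/N$,

$$\|s-\hat s_J\|^2\le C\big((\nu^2\ln N/N)^{2\alpha/(2\alpha+d)}+N^{-2\alpha}\big).$$

*Proof:* The variance of $\langle\xi,\varphi_{j,k}\rangle$ is $\nu^2v_k/N$, with $v_k=\|\varphi_{j,k}\|^2$. This number is at most the largest value of $g_{j,k}$ on the sites, so $v_k\le1$ and $\sum_kv_k\le\Lambda N$. Condition (11) fails at $(j,k)$ with probability at most $2N^{-3/v_k}\le2v_kN^{-3}$. The sum over $j\le J$ and $k$ is at most $2\Lambda/N$. ■

For a fixed noise level this is, up to the logarithm, the minimax rate for $\alpha$-smooth regression in $d$ variables [14]. The construction uses neither $\alpha$ nor $d$, and the sites need not be separated.

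## V. Discussion

### A. Receptive Fields

In [1] the mean (3) is restricted to $F_{j,k}$; we give an empty field weight zero. With a fixed radius, (9) cannot then hold for all distributions. Indeed, take $a\in\mathbb Z^D$ with $|a|>2R$, put mass $p$ at $a$ and $1-p$ at the origin, and let $s=1_{\{a\}}$. All restricted weights of the first layer are $0$ or $1$, and the weight at $a$ is $1$. Thus $|r_0(0)|\ge G(a)$, whereas $\|s\|=\sqrt p$ is arbitrarily small.

For $N$ sites of equal mass, a slowly growing radius suffices. Restriction changes the $k$th mean of a function $r$ by at most

$$2\max|r|\;m_{j,k}^{-1}\int_{\mathbb R^D\setminus F_{j,k}}g_{j,k}\,d\mu,$$

and $\max|r|\le\sqrt N\|r\|$. By (2) with $a=1/2$, $Q_j$ changes in norm by at most $b=2^{1+D/4}\Lambda\sqrt N\,e^{-R^2/(4\gamma^2)}$. The residual of the full network therefore changes by at most $((1+b)^{J+1}-1)\|s\|$. For $J<N$, a radius of order $\gamma\sqrt{D+\ln N}$ brings this factor below any prescribed power of $1/N$.

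### B. Scope of the Estimates

The error is measured in $L^2(\mu)$, and nothing is asserted away from the data. The bound on the number of units is proved for the energy threshold, whereas for rule (5) we prove only Theorem 1.

Higher orders are available for related schemes on regular data [3], [5]. Theorem 3 shows that, for HRBF, orders above one cannot be uniform in the distribution. The exact worst-case rate for $\alpha_0\le\alpha\le1$ is left open. For fixed $D$, the length of this interval is exponentially small in $\gamma^2$.

## VI. Conclusion

With untruncated Gaussian means, the full HRBF network converges in $L^2(\mu)$ for every distribution and every target exactly when $\Lambda<2$. Under the overlap condition (8), its orders of approximation below $\alpha_0$ are characterized by the oscillation of the target, with constants that do not depend on the data. In this range, halving the scale suffices, and neither nested spaces nor regularly placed sites are needed.

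## Appendix: Proof of the Direct Estimate

Several ingredients are borrowed. The approximate refinement of Gaussians is due to Maz'ya and Schmidt [11], and level-dependent norms for residual correction appear in [7]. Lemma 2 rests on a lattice version of Gebelein's maximal correlation inequality [15]. It is obtained by the known passage from Lipschitz contraction to a spectral bound (due to M.-F. Chen; see [16]) and by tensorization [17].

Assume (8), and put

$$q=e^{-3\pi^2\gamma^2/4},\qquad\delta=\sqrt\eta,\qquad\beta=1+2\eta,\qquad\kappa=1+3\eta.$$

Then $q\le5.1\cdot10^{-7}$, $\delta\le0.01$, $Dq\le\eta/1.4$ and $5\gamma^2q\le5\gamma^{3/2}q^{1/2}\delta\le0.006\,\delta$.

### A. Approximate Refinement

Let $\tilde G,\tilde\Theta,\tilde\vartheta$ be defined as $G,\Theta,\vartheta$, with $\sqrt3\gamma/2$ in place of $\gamma$. Coefficients are passed to the next grid by the average

$$(Pc)_l=\frac{\sum_kc_k\tilde G(k-l/2)}{\tilde\Theta(l/2)}.$$

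With $z_k=(3\cdot2^jx+k)/2$, expanding the squares gives

$$\pi_x(k,l):=\tilde G(k-l/2)\,g_{j+1,l}(x)=g_{j,k}(x)\,\tilde G(l-z_k). \tag{14}$$

Consequently,

$$S_{j+1}Pc=\sum_kc_k\Psi(z_k)g_{j,k},\qquad\Psi(z)=\sum_l\frac{\tilde G(l-z)}{\tilde\Theta(l/2)}. \tag{15}$$

The function $\Psi$ is the tensor product of $D$ copies of a univariate function $\psi$. Write $1/\tilde\vartheta(l/2)=a-(-1)^lb$, where $|a-1|\le5q^2$ and $0<b\le2.001q$ by (1). Poisson summation gives

$$\psi(t)=a\tilde\vartheta(t)-2b\sum_{n\ge0}q^{(n+1/2)^2}\cos(2n+1)\pi t.$$

From this, (1), $q^{1/3}\le0.008$ and $q^{1/4}\le0.027$, we obtain

$$\begin{aligned}|\vartheta-1|&\le0.017q,&|\tilde\vartheta-1|&\le2.001q,&|\psi-1|&\le2.12q,\\|\vartheta'|&\le0.11q,&|\tilde\vartheta'|&\le12.57q,&|\psi'|&\le13q.\end{aligned} \tag{16}$$

For the products $\Theta,\tilde\Theta,\Psi$, the bounds on the values are multiplied by at most $1.001D$, and those on the gradients by at most $1.001\sqrt D$. In particular, all three products take values in $[1/\beta,\beta]$. Jensen's inequality and (15) then give

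$$\Delta_{j+1}(f,Pc)\le\beta^{1/2}\Delta_j(f,c). \tag{17}$$

The case $f=0$ shows that $P$ maps $\ell_j$ into $\ell_{j+1}$.

### B. Contraction of the Coefficients

*Lemma 2:* For every $c\in\ell_j$,

$$\|Pc\|_{j+1}^2\le\tfrac34\|S_jc\|^2+\big(\tfrac14+0.1\delta\big)\|c\|_j^2.$$

*Proof:* Fix $x$, and let the random pair $(K,L)$ have law proportional to $\pi_x$. Then $(Pc)_L=\mathbb E[c_K\mid L]$. We first show that

$$\operatorname{Var}(Pc)_L\le\theta\operatorname{Var}c_K,\qquad\theta=\tfrac14+5\gamma^2q. \tag{18}$$

Let $D=1$. The laws on $\mathbb Z$ proportional to $\tilde G(\cdot-z)$ have monotone likelihood ratios, so any two of them admit an ordered coupling. The expectations of a 1-Lipschitz function under two such laws therefore differ by at most the difference of the means. The mean is

$$z+\tfrac38\gamma^2\,\tilde\vartheta'(z)/\tilde\vartheta(z).$$

It lies within $5\gamma^2q$ of $z$, and it equals $z$ when $2z\in\mathbb Z$.

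By (14), $K$ given $L=l$ has such a law with $z=l/2$, and $L$ given $K=k$ has one with $z=z_k$. The two conditional expectations thus multiply Lipschitz constants by at most $1/2$ and $1/2+10\gamma^2q$. Their composition

$$\mathcal Bc=\mathbb E\big[\mathbb E[c_K\mid L]\mid K\big]$$

multiplies them by at most $\theta$.

The operator $\mathcal B$ is self-adjoint and positive semidefinite in $L^2$ of the law of $K$, and it fixes constants. If $c$ is Lipschitz with mean zero, the norm of $\mathcal B^nc$ is at most $\theta^n\operatorname{Lip}(c)(\operatorname{Var}K)^{1/2}$. The spectral measure of $c$ is therefore carried by $[0,\theta]$. Such $c$ are dense among the functions with mean zero, so $\mathcal B\le\theta$ on that subspace, which is (18). For general $D$, the operator $\mathcal B$ is a tensor product of univariate ones, and the same bound holds on the orthogonal complement of the constants.

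Now put $W=\sum_kc_k^2g_{j,k}(x)$, which is finite for $\mu$-almost every $x$, and $h=S_jc(x)$. The marginals of $\pi_x$ are $g_{j,k}(x)\tilde\Theta(z_k)$ and $g_{j+1,l}(x)\tilde\Theta(l/2)$, and its mass is at least $\beta^{-2}$. The sum $\tilde h=\sum_kc_kg_{j,k}(x)\tilde\Theta(z_k)$ satisfies $|\tilde h-h|\le(\beta-1)(\beta W)^{1/2}$. As $h^2\le\beta W$, we have $\tilde h^2\le h^2+(\beta^2-1)\beta W$.

Write (18) as $\mathbb E(Pc)_L^2\le\theta\,\mathbb Ec_K^2+(1-\theta)(\mathbb Ec_K)^2$. It gives

$$\begin{aligned}\sum_l(Pc)_l^2g_{j+1,l}(x)&\le\theta\beta^2W+\tfrac34\beta^3\tilde h^2\\&\le\tfrac34h^2+\big(\theta\beta^2+\tfrac34\beta(\beta^3-1)+\tfrac34\beta^4(\beta^2-1)\big)W\\&\le\tfrac34h^2+(\theta+9\eta)W.\end{aligned}$$

Since $\theta+9\eta\le\frac14+0.1\delta$, integration with respect to $\mu$ completes the proof. ■

Define two norms on $\ell_j$ by

$$V_j(c)^2=\kappa\|c\|_j^2-\|S_jc\|^2,\qquad[c]_j=\max\{V_j(c),\|c\|_j\}\le\kappa^{1/2}\|c\|_j.$$

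*Lemma 3:* With $\rho=\frac12+0.2\delta$, every $c\in\ell_j$ satisfies

$$[(I-S_j^*S_j)c]_j\le V_j(c),\qquad V_{j+1}(Pc)\le\rho\,[c]_j.$$

*Proof:* The spectrum of $S_j^*S_j$ lies in $[0,\beta]$. On that interval $(1-t)^2\le\min\{1,\kappa-t\}$, so the first inequality follows from the spectral theorem.

By (15) and (6), $\|S_{j+1}Pc-S_jc\|\le2\eta\beta^{1/2}\|c\|_j$. Hence $\|S_{j+1}Pc\|^2\ge\|S_jc\|^2-4\beta\eta\|c\|_j^2$. Together with Lemma 2, this yields

$$\begin{aligned}V_{j+1}(Pc)^2&\le\tfrac14V_j(c)^2+\tfrac34(\kappa-1)\|S_jc\|^2+(0.1\kappa\delta+4\beta\eta)\|c\|_j^2\\&\le\tfrac14V_j(c)^2+0.2\delta\|c\|_j^2\le\rho^2[c]_j^2.\qquad\blacksquare\end{aligned}$$

### C. Proof of (9)

Fix $n\ge0$. For $0\le m\le n$ put

$$\mathcal N_m(f)=\lambda^{n-m+1}\|f\|+\sum_{i=m}^n\lambda^{n-i}\omega_i(f).$$

Let $\Gamma$ be the least constant such that $\|E_{m,n}f\|\le\Gamma\mathcal N_m(f)$ for all such $m$ and all $f\in L^2(\mu)$. It is finite, since $\|E_{m,n}\|\le1$. We prove that $\Gamma\le16$, which gives (9) on taking $m=0$ and $n=J$.

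*1) Decomposition of the residual.* Fix $m$ and $f$, and write $\mathcal N=\mathcal N_m(f)$. Let $T_jc=(S_jc)/\Theta_j$. For $m\le j\le n$ define

$$u_j=S_j^*f,\qquad p_j=f-T_ju_j,\qquad t_j=u_j-Pu_{j-1},$$

$$b_j=Pc_{j-1}+t_j,\qquad c_j=(I-S_j^*S_j)b_j-S_j^*p_j,$$

$$d_j=(S_{j-1}-S_jP)c_{j-1}+(T_jP-T_{j-1})u_{j-1}+(T_j-S_j)t_j. \tag{19}$$

All terms containing $u_{m-1}$ or $c_{m-1}$ are omitted. Substitution shows that

$$\begin{aligned}f&=p_m+S_mb_m+d_m,\\(I-Q_j)(p_j+S_jb_j)&=p_j+S_jc_j,\\p_{j-1}+S_{j-1}c_{j-1}&=p_j+S_jb_j+d_j\qquad(j>m).\end{aligned}$$

By induction,

$$E_{m,n}f=p_n+S_nc_n+\sum_{j=m}^nE_{j,n}d_j. \tag{20}$$

*2) The principal part.* Put $o_j=\omega_j(f)$ and $y_j=[c_j]_j$ for $j\ge m$, and set $o_{m-1}=\|f\|$ and $y_{m-1}=0$. All sums below run over $m\le j\le n$. Since $\lambda>1/2$,

$$\sum\lambda^{n-j}o_j\le\mathcal N,\qquad\sum\lambda^{n-j}o_{j-1}\le2\mathcal N. \tag{21}$$

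Jensen's inequality gives $\|p_j\|\le\beta^{1/2}o_j$. For $j>m$ we have $\|t_j\|_j\le\Delta_j(f,u_j)+\Delta_j(f,Pu_{j-1})$, so (17) gives

$$\|t_j\|_j\le o_j+\beta^{1/2}o_{j-1}. \tag{22}$$

This also holds for $j=m$, where $t_m=S_m^*f$. By Lemma 3,

$$y_j\le\rho y_{j-1}+\kappa^{1/2}\big(\|t_j\|_j+\beta o_j\big)\le\rho y_{j-1}+1.001\,(2o_j+o_{j-1}).$$

Multiply by $\lambda^{n-j}$ and sum. As $\lambda-\rho=9.8\delta$, (21) yields

$$y_n+9.8\,\delta\sum\lambda^{n-j}y_{j-1}\le4.004\,\mathcal N. \tag{23}$$

In particular,

$$\|p_n+S_nc_n\|\le\beta^{1/2}(o_n+y_n)\le5.01\,\mathcal N. \tag{24}$$

*3) The remainders.* By (15), the first two terms of (19) have the form treated in Lemma 1, at level $j-1$. With $z_k$ taken at that level, their modulating functions are

$$\chi_k=1-\Psi(z_k)\qquad\text{and}\qquad\chi_k=\frac{\Psi(z_k)}{\Theta_j}-\frac1{\Theta_{j-1}}.$$

By (16), both families admit $A=2.2Dq$ and $B=20\sqrt D\,q$. The second satisfies $\sum_k\chi_kg_{j-1,k}\equiv0$, because $T_jP$ and $T_{j-1}$ both reproduce constants. For that term we may therefore use $X=\Delta_{j-1}(f,u_{j-1})=o_{j-1}$.

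The third term of (19) has the same form at level $j$, with $\chi_k=1/\Theta_j-1$, which admits $A/2$ and $B/2$. Moreover,

$$1.7\Lambda\sqrt D\,(2A+\gamma B)\le1.7\beta\,(4.4/1.4+20)\,\eta\le40\eta.$$

With $X_j=y_{j-1}+o_{j-1}+\|t_j\|_j$, Lemma 1 thus gives

$$\|d_j\|\le40\eta X_j,\qquad\omega_i(d_j)\le40\eta\,2^{j-1-i}X_j\quad(i\ge j).$$

Summing a geometric series and using $\lambda\le0.6$,

$$\mathcal N_j(d_j)\le\frac{40\eta\lambda^2}{\lambda-1/2}\,\lambda^{n-j}X_j\le1.44\,\delta\,\lambda^{n-j}X_j.$$

By (21)–(23),

$$\sum\lambda^{n-j}X_j\le(0.409/\delta+5.001)\,\mathcal N\le0.46\,\mathcal N/\delta.$$

Hence $\sum\mathcal N_j(d_j)\le\frac23\mathcal N$.

*4) Conclusion.* From (20), (24) and the definition of $\Gamma$,

$$\|E_{m,n}f\|\le\big(5.01+\tfrac23\Gamma\big)\mathcal N_m(f).$$

As $m$ and $f$ are arbitrary, $\Gamma\le5.01+\frac23\Gamma$. Since $\Gamma$ is finite, $\Gamma\le15.03<16$. ■
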